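# Instrumenting the HAR Model: Identifying Volatility Horizons under Reversible Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The heterogeneous autoregressive (HAR) model attributes the persistence of realized volatility to feedback from daily, weekly and monthly averages. These averages also proxy for persistent latent factors, so their value in forecasting does not show that the horizons are real.

We study a HAR equation whose error is an unknown nonlinear function of a reversible Markov process, and which is observed with an independent disturbance of the same kind. This allows for long memory, regime switching and measurement noise. Under ergodicity and four moments, with no mixing rate, we construct instruments that select the horizons consistently. The result holds for almost all positive stationary coefficients, provided the longest horizon is at least twice the number of horizons. The coefficients are estimated at rate $n^{-\kappa^*/2}$ up to logarithms, where $\kappa^*<1$ is an explicit function of the autoregressive roots. For Gaussian data the logarithms disappear, and the rate is locally minimax around fractionally integrated errors. For such errors and a single horizon $h$ of order at most $\log n$, we also derive the detection boundary. It has a phase transition at $h=(\log n)/2\pi$.

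**Keywords:** Realized Volatility, Heterogeneous Autoregressive Model, Model Selection, Instrumental Variables, Long Memory

**JEL Classification:** C14, C22, C26, C58

## 1 Introduction

Volatility forecasts enter risk management, derivative pricing and portfolio choice. The standard tool for producing them is the HAR model of Corsi (2009), which regresses realized volatility on its averages over the past day, week and month. Its forecasts remain hard to improve on (Audrino & Chassot 2024). The model also makes an economic claim: the three averages represent traders who react to volatility over three distinct horizons.

Audrino & Knaus (2012) asked whether these horizons are inherent in the data. They proved that the lasso recovers the 22 active lags if the HAR model is true, and found that it does not recover them for nine stocks. They concluded that the model may be only a "linear footprint" of dynamics that are nonlinear or change over time. Later evidence is mixed. Audrino, Huang & Okhrin (2019) find little support for the usual horizons, whereas Corillon, Smeekes & Wilms (2026) often recover them.

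All these methods select terms of the best linear forecast. But a monthly average can earn a positive coefficient because volatility has a persistent latent factor, even if nobody reacts to it. This is the classical problem of a lagged dependent variable with serially correlated errors (Griliches 1961). One remedy is to parametrize the other source of persistence, as Baillie, Calonaci, Cho & Rho (2019) do with fractional integration. Another is to use instruments lagged beyond the memory of the error, as Hansen & Lunde (2014) do for measurement noise. Neither applies to errors of unknown form and infinite memory.

The contribution of this paper is to answer the question of Audrino & Knaus for a large nonparametric class of such errors, those driven by reversible Markov processes. We obtain three results, which to our knowledge are the first of their kind.

1. **The horizons can be recovered.** Under generic conditions, suitable filters of past volatility are relevant instruments that are almost exogenous for every error in the class. They select the true horizons, and select none if there are none (Theorem 1).
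2. **The cost of unknown latent dynamics has an exact exponent.** In the Gaussian case the local minimax rate for the coefficients is $n^{-\kappa^*/2}$, which is always slower than $n^{-1/2}$. Our estimator attains it without knowing $\kappa^*$ (Theorem 2).
3. **Weak horizons have a phase transition.** Consider Gaussian fractional errors and one horizon $h$ of logarithmic order. If $h$ is above $(\log n)/2\pi$, the information about its coefficient falls by a logarithmic factor, whose constant we determine. Below this point the loss is polynomial (Theorem 3).

Several ingredients have precedents. Reversible dynamics are known to produce mixtures of geometric autocovariances (Meddahi 2003, Berg & Song 2023), and such mixtures can have long memory (Granger 1980). Marsden & Hazan (2025) suppress latent linear dynamics in prediction with Chebyshev filters that are small on a real interval. Our instruments follow the same principle, with a different filter and purpose. Harmonic measure is known to govern the stability of analytic continuation (Trefethen 2020), and Brown & Grabovsky (2024) derive power laws for extrapolating completely monotone functions. We also use martingale projections in the manner of Hannan (1973), and Fourier arguments familiar from deconvolution (Butucea & Matias 2005).

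Section 2 presents the model, the instruments and the theorems. Section 3 gives a numerical illustration, and Section 4 concludes. The proofs are in the appendices.

## 2 Theoretical Foundation

### 2.1 The HAR model with latent dynamics

We first describe the dynamics that compete with the HAR model as an explanation of persistence.

**Definition 1.** *A centred process $(Y_t)$ with finite fourth moment is* horizon-free *if $Y_t=F(S_{t-1},S_t,\xi_t)$, where*

- *$(S_t)$ is a stationary, ergodic and reversible Markov chain whose transition operator $\Pi$ is positive semidefinite on $L^2$;*
- *$(\xi_t)$ is i.i.d. and independent of $(S_t)$;*
- *$F$ either ignores its first argument (spot type) or is symmetric in its first two arguments (integrated type).*

The state space is arbitrary, and no spectral gap is required. Positive semidefiniteness is automatic if $S$ is sampled from a reversible process in continuous time. The definition therefore covers log spot variance and log integrated variance in models driven by independent ergodic scalar diffusions. It also covers persistent two-state regime switching, the multifractal model of Calvet & Fisher (2004), and i.i.d. noise.

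Every centred Gaussian process with autocovariance $\int_{[0,1)}a^{|k|}M(da)$, for a finite measure $M$, is of spot type. To see this, let $S_t$ be the Gaussian field on $L^2(M)$ with $E\,S_t(\phi_1)S_{t+k}(\phi_2)=\int a^{|k|}\phi_1\phi_2\,dM$, and put $Y_t=S_t(1)$. An example is Gaussian *fractional noise* $(1-L)^{-d}\varepsilon_t$, with $0<d<1/2$ and unit innovation variance. We denote its mixing measure by $M_d$.

The name in Definition 1 reflects the fact that no lag is special. By Lemma 1 in Appendix A, there is a finite measure $\nu\ge0$ such that the autocovariances satisfy
$$\gamma(1+k)=\int_{[0,1)}a^k\,\nu(da),\qquad k\ge0. \tag{1}$$
The spectral density, taken with respect to $d\theta/2\pi$, is then the value at $z=e^{i\theta}$ of
$$g(z)=\gamma(0)+\int\Big(\frac{z}{1-az}+\frac1{z-a}\Big)\nu(da),\qquad z\notin[0,\infty). \tag{2}$$

Let $X_t$ be log realized variance, observed for $t=1,\dots,n$. Write $A_h(z)=(z+\dots+z^h)/h$, so that $A_h(L)$ averages over the past $h$ days. Our model is
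$$X_t=\mu_t+V_t+U_t,\qquad V_t=\sum_{h\in H}\beta_hA_h(L)V_t+Y_t, \tag{3}$$
where $V$ is the causal stationary solution. Corsi's model has $H=\{1,5,22\}$, i.i.d. $Y$, constant $\mu$ and $U=0$.

Put $p=\max H$ and factor the autoregressive polynomial as
$$P(z)=P_\beta(z)=1-\sum_{h\in H}\beta_hA_h(z)=\prod_{j=0}^{p-1}(1-a_jz).$$
Suppose the $\beta_h$ are positive with sum below one. Then all $|a_j|<1$. Since $P$ decreases on $[0,\infty)$, exactly one $a_j$ is positive, and we call it $a_0$.

**Assumption 1.**

*(i) $Y\ne0$ and $U$ are horizon-free and are built from independent states and noises.*

*(ii) The sequence $\mu_t$ is deterministic and bounded, with $\sum_{t=2}^n|\mu_t-\mu_{t-1}|=O(\sqrt n)$.*

*(iii) Either $H=\emptyset$, or $\beta_h>0$ for $h\in H$, $\sum\beta_h<1$ and $2|H|\le p\le\bar p$. The bound $\bar p$ is known and fixed.*

*(iv) The $a_j$ are distinct, and the function (2) of $Y$ satisfies $g(a_j)\ne0$ for $j\ge1$.*

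For any given $Y$ and $H$, condition (iv) holds for Lebesgue-almost every $\beta$. Its second part is automatic if $Y$ is of spot type (Lemma 1).

Some restriction like $2|H|\le p$ is needed. If $Y$ is Gaussian white noise, the factor $1-a_0L$ can be moved into the error, which becomes a horizon-free AR(1) process. An unrestricted autoregression is therefore not identified. The flat stretches in the HAR coefficients are what determine $a_0$.

The lasso does not solve this selection problem. If $H=\emptyset$ and $X$ is fractional noise, all coefficients of the projection on $\bar p$ lags are positive (Hosking 1981). A lasso with asymptotically negligible penalty then keeps every lag, although there is no feedback.

### 2.2 Instruments as a model selection device

By (1), a filter nearly removes correlation with a horizon-free error if its generating function is small on $[0,1]$. It must be bounded on the unit circle to control sampling noise. To be relevant, it should be as large as possible at $a_1,\dots,a_{p-1}$.

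For $|a|<1$ and $\tau\ge1$ define
$$u(a)=\log\frac{1+\sqrt a}{1-\sqrt a},\qquad C_\tau(a)=(1-a)^2\,\frac{\cos(\tau u(a))}{\cosh(\pi\tau/2)}=\sum_{k\ge0}c_ka^k, \tag{4}$$
where $\operatorname{Im}\sqrt a\ge0$. Since the cosine is even, $C_\tau$ is analytic in the disc and has real coefficients. On $[0,1]$ it is of order $e^{-\pi\tau/2}$. At any other point $a=|a|e^{i\vartheta}$ it is of order $e^{-(1-\kappa(a))\pi\tau/2}$, where
$$\kappa(a)=\frac2\pi\operatorname{Im}u(a)=\frac2\pi\arctan\frac{2\sqrt{|a|}\,|\sin(\vartheta/2)|}{1-|a|}. \tag{5}$$
This is the probability that planar Brownian motion started at $a$ hits the unit circle before the segment $[0,1]$. Write $\kappa_j=\kappa(a_j)$. Then $\kappa_0=0$ and $0<\kappa_j<1$ for $j\ge1$.

For a polynomial $Q$ of degree at most $\bar p$, define the instruments and sample moments
$$Z_t^\tau=\sum_{k=0}^{t-\bar p-2}c_kX_{t-\bar p-1-k},\qquad m_\tau(Q)=\frac1n\sum_{t=\bar p+2}^n Z_t^\tau\,Q(L)X_t .$$
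We use all instruments with $\tau$ in a unit interval:
$$\tau_n=\frac{\log n}{\pi},\qquad \|m(Q)\|^2=\int_{\tau_n}^{\tau_n+1}|m_\tau(Q)|^2\,d\tau .$$

For a candidate set $H'\subset\{1,\dots,\bar p\}$, let $\hat\beta(H')$ minimize $\|m(P_{\beta'})\|$ over the simplex $\{\beta'\in\mathbb R_+^{H'}:\sum\beta'_h\le1\}$. This is a quadratic program. Order the candidates first by their longest horizon and then by their size, starting with the empty set and breaking ties in any fixed way. Let $\hat H$ be the first candidate whose minimum is at most $(\log n)^3/\sqrt n$, and let $\hat H=\emptyset$ if there is none.

### 2.3 Instrumenting the HAR model

Each root gives a linear equation for $\beta$, namely $\sum_h\beta_hA_h(1/a_j)=1$. For $H\neq\emptyset$, define
$$\kappa^*=\max\Big\{\kappa:\ \text{the vectors }\big(A_h(1/a_j)\big)_{h\in H}\text{ with }\kappa_j\ge\kappa\text{ span }\mathbb C^H\Big\}.$$
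Lemma 2 shows that $0<\kappa^*<1$.

**Theorem 1.** *Under Assumption 1, $\mathrm P(\hat H=H)\to1$. If $H\ne\emptyset$, then*
$$|\hat\beta(H)-\beta|=O_p\big(n^{-\kappa^*/2}(\log n)^2\big).$$

Under these assumptions the sample autocovariances may converge arbitrarily slowly. The polynomial rate is possible because the instruments remove the slow component from the sample moments themselves.

The exponent cannot be improved. Fix $d\in(0,1/2)$. Let $\Theta_n$ be the set of models (3) with horizons $H$, $\mu=0$, $U=0$, coefficients $\beta'$ satisfying $|\beta'-\beta|\le1/\log n$, and Gaussian errors with mixing measure $\frac12M_d\le M\le2M_d$.

**Theorem 2.** *Let Assumption 1 hold with $H\ne\emptyset$ and constant $\mu_t$.*

*(i) If $Y$ and $U$ are Gaussian, then $|\hat\beta(H)-\beta|=O_p(n^{-\kappa^*/2})$. Moreover, $|\hat\beta(H)-\beta'|=O_p(n^{-\kappa^*/2})$ uniformly over $\Theta_n$.*

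*(ii) There is $\epsilon>0$ such that, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\Theta_n}\ \mathrm P\big(|\tilde\beta-\beta'|\ge\epsilon\, n^{-\kappa^*/2}\big)\ge\frac13 .$$

### 2.4 Detecting a weak horizon

So far the coefficients were fixed. We now ask how small a coefficient can be before its horizon can no longer be told apart from latent dynamics.

Let $\mathcal G$ be the set of all nondegenerate stationary Gaussian laws, with any mean, that satisfy (1). It contains every Gaussian horizon-free process. The alternative is
$$X_t=\beta A_h(L)X_t+Y_t, \tag{6}$$
where $Y$ is Gaussian fractional noise with fixed $d\in(0,1/2)$, and $h$ and $\beta>0$ may depend on $n$. Let $\mathrm{Pow}_n$ be the supremum of the power against (6) over all tests of size at most $\alpha\in(0,1)$ on $\mathcal G$. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution $\Phi$.

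**Theorem 3.** *Suppose that $h/\log n\to b\in[0,\infty)$.*

*(i) Let $b>1/(2\pi)$. If*
$$\frac{n\beta^2}{h\log n}\sqrt{1-\frac1{(2\pi b)^2}}\ \longrightarrow\ I\in(0,\infty), \tag{7}$$
*then $\mathrm{Pow}_n\to\Phi(\sqrt I-z_\alpha)$.*

*(ii) Let $b<1/(2\pi)$ and $\omega=\arcsin(2\pi b)$. Put*
$$r^*=\frac{\omega+\sin\omega\,\log\cot(\omega/2)}{\pi}<\frac12,$$
*with $r^*=0$ if $b=0$. If $\beta=n^{-r+o(1)}$, then $\mathrm{Pow}_n\to\alpha$ for $r>r^*$, and $\mathrm{Pow}_n\to1$ for $0<r<r^*$.*

If the law of $Y$ were known, the left side of (7) would be replaced by $n\beta^2/h$. For long horizons, unknown latent dynamics therefore cost a factor of about $\log n$ in information. For fixed $h$, part (ii) shows that no polynomially small coefficient can be detected.

## 3 Numerical Illustration

We insert the estimates for Alcoa from Table 2 of Audrino & Knaus (2012) into our formulas, treating them as structural values. They are $(\beta_1,\beta_5,\beta_{22})\approx(0.386,0.37,0.22)$, with $n=2483$. The figures below indicate orders of magnitude and are not finite-sample guarantees.

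The most informative roots lie near the negative axis and have modulus about $0.78$. They give $\kappa^*\approx0.92$, hence a rate of about $n^{-0.46}$. Leaving the latent dynamics unspecified costs little in the exponent, although the constants may be large.

The critical horizon $(\log n)/2\pi$ is about $1.2$ days, so the week and the month both fall under Theorem 3(i). Taking one horizon at a time, (7) gives a power of about $0.90$ for the week and $0.21$ for the month at the 5% level. A power of $0.80$ for the month would require about 29,000 trading days. This suggests that ten years of daily data on one asset can support a weekly horizon, but say little about a monthly one.

## 4 Conclusions and Further Research

The horizons of the HAR model can be identified even when the model is not the whole truth. Under Assumption 1, feedback from moving averages is separated from reversible latent dynamics by instruments built from the series itself. In the Gaussian case we have determined the optimal rate of this separation and, for one horizon, the detection boundary.

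The results have limits. Reversibility excludes calendar cycles and other directional latent dynamics, which could be mistaken for horizons. The feedback in (3) is linear with constant coefficients. We do not know whether a logarithmic factor is necessary in Theorem 1. The tests in Theorem 3 use the parameters of the alternative. Adaptive tests, confidence sets and pooling across assets are natural next steps.

## A Proof of Theorem 1

The proof rests on three lemmas. Lemma 1 collects properties of horizon-free processes. Lemma 2 shows that $a_1,\dots,a_{p-1}$ determine the HAR model. Lemma 3 shows that the sample moments isolate these roots. We write $\lesssim$ for an inequality up to a constant, $\nabla=1-L$, and $x=2-z-1/z$. The $\sigma$-field $\mathcal F_t$ is generated by all states and noises up to time $t$.

**Lemma 1.** *Let $Y\neq0$ be horizon-free and put $\psi(S_0)=E[Y_1\mid S_0]$.*

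*(a) We have $E[Y_{t+1+k}\mid\mathcal F_t]=(\Pi^k\psi)(S_t)$ for $k\geq0$. Equation (1) holds, and $E[Y_0\,(\phi(\Pi)\psi)(S_0)]=\int\phi\,d\nu$ for continuous $\phi$.*

*(b) Consider any stationary process satisfying (1), and put $v=\gamma(0)-\gamma(1)$. Its second differences have variance at least $2v$. On every set $\{|\arg x|\le\vartheta<\pi,\ |x|\le K\}$ we have $|xg|\lesssim v$, with a constant depending only on $\vartheta$ and $K$.*

*(c) The function $g$ has at most one zero in the unit disc outside $[0,1)$, and none if $Y$ is of spot type. Assumption 1(iv) holds for almost every $\beta$.*

*Proof.* (a) The first claim is the Markov property. For integrated type, symmetry and reversibility give $E[Y_0\mid S_0]=\psi(S_0)$, so $\gamma(1+k)=(\psi,\Pi^k\psi)_{L^2}$. For spot type, $\gamma(1+k)=(\bar F,\Pi^{1+k}\bar F)_{L^2}$ with $\bar F(S_0)=E[Y_0\mid S_0]$. The spectral theorem gives (1), and ergodicity excludes an atom at 1. The last identity holds for polynomials and extends by uniform approximation.

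(b) Rearranging (2) gives
$$g=v+\int\frac{(1-a)(3-a-x)}{(1-a)^2+ax}\,\nu(da). \tag{8}$$
Since $g\ge0$ at $x=4$, we have $\int(1-a)\,d\nu\le2v$. The variance of the second differences is $6v-2\int(1-a)\,d\nu\ge2v$. On the stated set, $|(1-a)^2+ax|\gtrsim(1-a)^2+a|x|\gtrsim|x|$, which gives the bound on $xg$.

(c) If $\nu=0$, then $g$ is a positive constant. Otherwise, note that the integrand in (8) is a real Möbius function of $x$ with determinant $-(1-a^2)$. Hence $g$ is not real for nonreal $x$, and it is strictly decreasing for $x>0$. For spot type, $g$ is a positive mixture of the functions $(1-a^2)/((1-a)^2+ax)$, so it is positive for $x>0$. The map $z\mapsto x$ sends the slit disc injectively into $\mathbb C\setminus(-\infty,0]$, so the claim on zeros follows.

The set of $\beta$ for which $P$ has one prescribed root lies in a hyperplane. The discriminant of $P$ is a nonzero polynomial in $\beta$: if only $\beta_p$ is nonzero, then $P((p/\beta_p)^{1/p}z)\to1-z^p$ as $\beta_p\to0$. □

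**Lemma 2.** *Let Assumption 1 hold with $H\ne\emptyset$.*

*(a) The vectors $(A_h(1/a_j))_{h\in H}$, $j\ge1$, span $\mathbb C^H$.*

*(b) Let $H'\subset\{1,\dots,p\}$. Suppose that $P_{\beta'}(1/a_j)=0$ for all $j\ge1$, for some $\beta'$ in the simplex of $H'$. Then $p\in H'$, and either $H'=H$ or $|H'|>|H|$.*

*Proof.* Write $P=1-\sum_{i=1}^p\varphi_iz^i=(1-a_0z)P_*$, where $P_*=\sum\pi_iz^i$. Then $\pi_p=0$ and $\pi_{i-1}=(\pi_i+\varphi_i)/a_0$. Since $\varphi_i>0$ and $0<a_0<1$,
$$\pi_0>\pi_1>\dots>\pi_{p-1}>0. \tag{9}$$
In a combination $\sum e_hA_h$, the coefficients of $z^i$ and $z^{i+1}$ differ exactly when $e_i\ne0$.

(a) Suppose that $\sum_{h\in H}e_hA_h$ vanishes at every $1/a_j$, $j\ge1$. It also vanishes at zero, so it is a scalar multiple of $zP_*$. Some $i\in\{1,\dots,p-1\}$ lies outside $H$, so (9) forces the multiple to be zero. Hence $e=0$.

(b) We have $P_{\beta'}=(1-a'z)P_*=P+(a_0-a')zP_*$ for some real $a'$. The polynomial $P_{\beta'}$ is not constant and so has a positive root, whereas $P_*$ has none. Thus $a'>0$ and $p\in H'$. If $a'=a_0$, then $H\subset H'$. Otherwise (9) shows that $H'$ contains every $i<p$ outside $H$. Then $|H'|\ge p-|H|+1>|H|$. □

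**Lemma 3.** *Let Assumption 1 hold, and let $Q$ range over the polynomials of degree at most $\bar p$ with coefficients in $[-1,1]$. Then*
$$m_\tau(Q)=\sum_{j\ge1}\hat B_j\,Q(1/a_j)\,C_\tau(a_j)+\mathcal E_\tau(Q),\qquad \sup_Q\|\mathcal E(Q)\|=O_p(\tau_n^2n^{-1/2}), \tag{10}$$
*where the $\hat B_j$ do not depend on $\tau$ or $Q$ and converge in probability to constants $B_j\ne0$.*

*If $H\neq\emptyset$, $Y$ and $U$ are Gaussian and $\mu_t$ is constant, one may take $\hat B_j=B_j$. Then, uniformly in $Q$,*
$$\|\mathcal E(Q)\|\le O_p(n^{-1/2})\big(1+\tau_n|Q(1/a_0)|\big). \tag{11}$$

*Proof.* All terms below are linear in $Q$, so bounds for monomials are uniform in $Q$. Throughout, $\tau\in[\tau_n,\tau_n+1]$, so that $\cosh(\pi\tau/2)\asymp\sqrt n$.

*Step 1: the filter.* In the disc $|\operatorname{Im}u|<\pi/2$, so $|\cos\tau u|$ and $|\sin\tau u|$ are at most $\cosh(\pi\tau/2)$. Also $u'(a)=1/(\sqrt a(1-a))$. Hence $|C_\tau''|\lesssim\tau^2$ for $\frac12\le|a|<1$, and the maximum principle extends this to the disc. Parseval's identity and the Cauchy–Schwarz inequality give the first of the following relations. The other two follow from (4).
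$$\sum_k(1+k)|c_k|\lesssim\tau^2,\qquad \sum_kc_k=0,\qquad \sup_{[0,1]}|C_\tau|\lesssim n^{-1/2}. \tag{12}$$

*Step 2: the mean and the sample ends.* Put $X^\circ=V+U$ and $R_t=Q(L)X^\circ_{t+\bar p}$. The quantity $n\,m_\tau(Q)$ is the sum of $c_kX_t\,Q(L)X_{t+1+k+\bar p}$ over $t\ge1$ and $k\ge0$ with $t+1+k+\bar p\le n$.

In the terms that contain $\mu$, fix the time index of the other factor and sum over $k$. Subtract from the $\mu$-factor its value at $k=0$. By (12), the partial sum of the $c_k$ that multiplies this value is minus a tail sum. These terms therefore have total $L^2$ norm $\lesssim\tau^2(1+\sum_t|\nabla\mu_t|)$. Extending the remaining sum to $1\le t\le n$ adds at most $k+\bar p+1$ terms for each $k$. Thus
$$m_\tau(Q)=\frac1n\sum_{t=1}^nX^\circ_t\sum_{k\ge0}c_kR_{t+1+k}+O_{L^2}(\tau^2n^{-1/2}). \tag{13}$$
If $\mu_t$ is constant, the error is $O_{L^2}(\tau^2/n)$.

*Step 3: martingales.* Write
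$$R_{t+1+k}-E[R_{t+1+k}\mid\mathcal F_t]=\sum_{i=1}^{k+1+\bar p}\big(E[R_{t+1+k}\mid\mathcal F_{t+i}]-E[R_{t+1+k}\mid\mathcal F_{t+i-1}]\big).$$
For fixed $k$ and $i$, the products of these summands with $X_t^\circ$ are martingale differences in $t$. They are bounded in $L^2$ by the fourth moment assumption. By (12), replacing $R_{t+1+k}$ in (13) with $E[R_{t+1+k}\mid\mathcal F_t]$ costs $O_{L^2}(\tau^2n^{-1/2})$.

*Step 4: conditional expectations.* Let $W^j_t=\sum_{l\ge0}a_j^lY_{t-l}$. Expanding $Q/P$ in partial fractions and iterating $W^j_t=a_jW^j_{t-1}+Y_t$ gives
$$R_t=\sum_{j=0}^{p-1}\ell_j\,Q(1/a_j)\,W^j_{t-1}+R'_t,\qquad \ell_j=a_j^{\bar p+1}\prod_{i\ne j}(1-a_i/a_j)^{-1}\neq0.$$
Here $R'_t$ is a linear combination, with bounded coefficients, of $Y_{t+l}$ and $U_{t+l}$ for $0\le l\le\bar p$. By Lemma 1(a),
$$\sum_kc_kE[Y_{t+1+k+l}\mid\mathcal F_t]=(C_\tau(\Pi)\Pi^l\psi)(S_t).$$
This is $O_{L^2}(n^{-1/2})$ by (12) and the spectral theorem. The same holds for $U$. Similarly,
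$$\sum_kc_kE[W^j_{t+k}\mid\mathcal F_t]=C_\tau(a_j)W^j_t+\Big(\frac{C_\tau(a_j)-C_\tau(\Pi)}{a_j-\Pi}\,\psi\Big)(S_t).$$
For $j=0$ this is $O_{L^2}(\tau n^{-1/2})$, because $u$ is real on $[0,1)$ and Lipschitz near $a_0$. For $j\ge1$ the operator $a_j-\Pi$ has a bounded inverse, so the expression equals
$$C_\tau(a_j)\tilde W^j_t+O_{L^2}(n^{-1/2}),\qquad \tilde W^j_t=W^j_t+((a_j-\Pi)^{-1}\psi)(S_t).$$
Apply the Cauchy–Schwarz inequality in $t$ to the remainders and integrate over $\tau$. This gives (10) with $\hat B_j=\ell_jn^{-1}\sum_tX^\circ_t\tilde W^j_t$.

*Step 5: relevance.* The joint state of $Y$ and $U$ is ergodic, because both chains are ergodic and have nonnegative spectrum. Hence $\hat B_j\to B_j=\ell_jE[V_0\tilde W^j_0]$. From its definition, $E[\tilde W^j_{t+1}\mid\mathcal F_t]=a_j\tilde W^j_t$. By Lemma 1(a),
$$E[Y_0\tilde W_0^j]=\sum_{l\ge0}a_j^l\gamma(l)+\int\frac{\nu(da)}{a_j-a}=g(a_j).$$
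So $E[Y_{-l}\tilde W^j_0]=a_j^lg(a_j)$ for $l\geq0$. Since $V=P(L)^{-1}Y$, we obtain $B_j=\ell_jg(a_j)/P(a_j)\ne0$.

*Step 6: the Gaussian case.* Up to $O_{L^2}(\tau^2/n)$, the average in (13) equals $n^{-1}\sum_{t=1}^nR_tZ^\circ_t$, where $Z_t^\circ=C_\tau(L)X^\circ_{t-1}$. On the unit circle $|C_\tau|\le x$, so by Lemma 1(b) the spectral density of $Z^\circ$ is bounded uniformly in $\tau$. For centred jointly Gaussian vectors,
$$\operatorname{Var}(R^\top Z^\circ)\le2\operatorname{tr}(\Sigma_R\Sigma_{Z^\circ})\le2\|\Sigma_{Z^\circ}\|_{\mathrm{op}}\operatorname{tr}\Sigma_R\lesssim n .$$
We may therefore replace the average by its expectation, at a cost of $O_{L^2}(n^{-1/2})$. Steps 4 and 5 evaluate this expectation and give (11). □

*Proof of Theorem 1.* By Lemma 3, $\|m(P)\|=O_p(\tau_n^2n^{-1/2})$. So $H$ meets the selection threshold with probability tending to one. This settles the case $H=\emptyset$.

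Let $H\ne\emptyset$. The numbers $\pm u(a_j)$, $j\ge1$, are distinct, so the functions $\tau\mapsto e^{\pm i\tau u(a_j)}$ are linearly independent on $[0,1]$. Translate to $[\tau_n,\tau_n+1]$ and use $|e^{-i\tau_nu(a_j)}|=n^{\kappa_j/2}$. With probability tending to one, (10) then gives, for all $Q$,
$$\max_{j\ge1}\,n^{(\kappa_j-1)/2}\,|Q(1/a_j)|\lesssim\|m(Q)\|+\|\mathcal E(Q)\|. \tag{14}$$

Suppose $H'$ precedes $H$. By Lemma 2(b) and compactness, $\max_{j\ge1}|P_{\beta'}(1/a_j)|$ is bounded away from zero on the simplex of $H'$. Since these $\kappa_j$ are positive, (14) shows that $H'$ fails the threshold with probability tending to one. There are finitely many candidates, so $\mathrm P(\hat H=H)\to1$.

Finally, take $Q=P_{\hat\beta(H)}$ in (14). Since $\|m(Q)\|\le\|m(P)\|$,
$$\sum_{h\in H}(\hat\beta_h-\beta_h)A_h(1/a_j)=O_p(n^{-\kappa_j/2}\tau_n^2),\qquad j\ge1.$$
The definition of $\kappa^*$ gives the rate. □

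## B Proof of Theorem 2

*Proof of (i).* Repeat the last step with (11), and write $\hat\beta=\hat\beta(H)$. Since $P(1/a_0)=0$, we obtain
$$|\hat\beta-\beta|\le O_p(n^{-\kappa^*/2})\big(1+\tau_n|\hat\beta-\beta|\big).$$
The rate follows because $\tau_nn^{-\kappa^*/2}\to0$.

All constants are uniform over $\Theta_n$. Simple roots are locally Lipschitz in $\beta'$, so each $n^{\kappa_j}$ changes by a bounded factor and spanning sets of vectors still span. The variances are bounded. Finally, $g(a_j)$ is the integral against $M$ of $(1-a^2)/((1-a)^2+ax_j)$, where $x_j=2-a_j-1/a_j$. For $j\geq1$ this integrand lies in a fixed sector of opening less than $\pi$. Thus $M\ge M_d/2$ keeps $|g(a_j)|$ away from zero. □

For the lower bounds we change the frequency variable. For $\theta\in(0,2\pi)$ put $w=\log\tan(\theta/4)$. Then
$$\zeta:=e^{i\theta/2}=\tanh\Big(\frac{i\pi}4-\frac w2\Big),\qquad s:=2\sin\frac\theta2=\frac2{\cosh w},\qquad z=\zeta^2,\quad x=s^2,\quad d\theta=s\,dw .$$
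The map $w\mapsto x$ sends the strip $\mathbb S=\{|\operatorname{Im}w|<\pi/2\}$ onto $\Omega=\mathbb C\setminus(-\infty,0]$. Even analytic functions on $\mathbb S$ are exactly the analytic functions of $x\in\Omega$. The point $x_j$ corresponds to $w_j=i\pi/2-u(a_j)$, with $\operatorname{Im}w_j=(1-\kappa_j)\pi/2$. Fractional noise has spectral density $x^{-d}$.

**Lemma 4.** *(a) Let $\rho$ be analytic on $\Omega$ and real on $(0,\infty)$, with $|\rho|\le\frac12\sin\pi d$. Then $x^{-d}(1+\rho)$ is the spectral density of a Gaussian horizon-free process with $\frac12M_d\le M\le\frac32M_d$.*

*(b) Suppose the ratio of two spectral densities lies in $[1-\Delta,1+\Delta]$, with $\Delta\le\frac12$. Then the corresponding centred Gaussian samples of length $n$ are at total variation distance $\lesssim\sqrt n\,\Delta$.*

*Proof.* (a) Let $G=x^{-d}(1+\rho)$. Cauchy's formula on a keyhole contour, with dominated convergence, gives
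$$G(x)=\frac1\pi\int_0^\infty\frac{-\operatorname{Im}G(-t+i0)}{t+x}\,dt .$$
The numerator lies between $\frac12$ and $\frac32$ times $t^{-d}\sin\pi d$, which is its value for $\rho=0$. With $t=(1-a)^2/a$ we have $1/(t+x)=a/|1-ae^{i\theta}|^2$, an AR(1) spectral density.

(b) The eigenvalues of one covariance matrix relative to the other lie in $[1-\Delta,1+\Delta]$. The Kullback–Leibler divergence is therefore $\lesssim n\Delta^2$, and Pinsker's inequality applies. □

*Proof of (ii).* The roots with $\kappa_j>\kappa^*$ are closed under conjugation, and their vectors do not span. So there is a real unit vector $e$ such that $\sum e_hA_h(1/a_j)=0$ for all these roots. Put $\beta'=\beta+\delta e$ with $\delta=2\epsilon n^{-\kappa^*/2}$. Partial fractions in $x$ give
$$\rho(x):=\frac{P_{\beta'}(z)P_{\beta'}(1/z)}{P(z)P(1/z)}-1=\rho_\infty+\sum_{j:\,\kappa_j\le\kappa^*}\frac{\rho_j}{x-x_j},\qquad \rho_\infty,\rho_j=O(\delta).$$

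We remove the poles while barely changing $\rho$ on $(0,4]$. Choose $\tau\in[\tau_n,\tau_n+\pi/u(a_0)]$ with $\tau u(a_0)\in\pi\mathbb Z$, and let $J(x)=\cos(\tau w)$. Then $|J|\le1$ on $(0,4]$, $|J|\lesssim\sqrt n$ on $\Omega$, and $|J(x_j)|\gtrsim n^{(1-\kappa_j)/2}$. By the choice of $\tau$, $J$ takes the same real value on both sides of the cut at $x_0<0$. Define
$$\tilde\rho(x)=\rho_\infty+\sum_{j:\,\kappa_j\le\kappa^*}\rho_j\,\frac{1-J(x)/J(x_j)}{x-x_j}.$$
This function is analytic on $\Omega$ and real on $(0,\infty)$.

For $j\ge1$ the fraction is $O(n^{\kappa_j/2})$ outside a small fixed disc around $x_j$. The maximum principle gives the same bound inside. For $j=0$ the fraction is $O(\tau)$. Indeed, as functions of $w$ on the closed strip, its denominator has only simple zeros, while its numerator is bounded, vanishes at those zeros and has derivative $O(\tau)$. Hence
$$\sup_\Omega|\tilde\rho|\lesssim\delta(n^{\kappa^*/2}+\tau)\lesssim\epsilon,\qquad \sup_{(0,4]}|\rho-\tilde\rho|\lesssim\delta n^{(\kappa^*-1)/2}\lesssim\epsilon n^{-1/2}.$$

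Compare two models. The first has coefficients $\beta$ and error spectrum $x^{-d}$. The second has coefficients $\beta'$ and error spectrum $x^{-d}(1+\tilde\rho)$. For small $\epsilon$ and large $n$, both lie in $\Theta_n$ by Lemma 4(a). The ratio of their spectra for $X$ is $(1+\tilde\rho)/(1+\rho)=1+O(\epsilon n^{-1/2})$. By Lemma 4(b), their total variation distance is at most $1/3$ for small $\epsilon$. Since $|\beta'-\beta|=\delta$, any estimator errs by at least $\delta/2$ with probability at least $1/3$ under one of them. □

## C Proof of Theorem 3

We split functions of $w$ into low and high Fourier frequencies. Horizon-free models can imitate the low frequencies, and the tests use the high ones.

Write $\langle q\rangle=(2\pi)^{-1}\int_0^{2\pi}q\,d\theta$. For a function $k(w)$, let $\hat k(\sigma)=\int ke^{-i\sigma w}dw$, and let $k^{\rm lo}$ be the inverse transform of $\hat k\,1_{[-\tau,\tau]}$. The function $k^{\rm lo}$ is entire, and it is real and even on $\mathbb R$ if $k$ is. Moreover,
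$$\sup_{\mathbb R}|k-k^{\rm lo}|\le\int_{|\sigma|>\tau}|\hat k|\,d\sigma,\qquad \sup_{\mathbb S}|k^{\rm lo}|\le\int_{|\sigma|\le\tau}|\hat k|\,e^{\pi|\sigma|/2}\,d\sigma. \tag{15}$$
Lemma 1(b) and a shift of contour show that, uniformly over $\mathcal G$, for fixed $l\ge1$ and $y<\pi/2$,
$$\big|\widehat{x^lgs}\,(\sigma)\big|\lesssim v\,e^{-y|\sigma|}. \tag{16}$$
Cauchy's estimate in $w$ also shows that $x^2g$ and its derivative in $\theta$ are $O(v)$.

Let $N=2h+1$ and $D_h=\sum_{|j|\le h}z^j=2\sin(N\theta/2)/s$. Under (6) the spectral density is $f=x^{-d}(1+\rho)$, where
$$1+\rho=\frac1{(1-\beta A_h(z))(1-\beta A_h(1/z))}=1+\frac\beta h(D_h-1)+\rho_2 . \tag{17}$$
On the real line $\rho_2=O(\beta^2)$.

Let $\Gamma(q)$ be the Toeplitz matrix of order $n'=n-2$ with real even symbol $q$. Our statistics have the form $T(q)=(\nabla^2X)^\top\Gamma(q)(\nabla^2X)/n'$.

**Lemma 5.** *Let $\nabla^2X$ be centred Gaussian with spectral density $\phi$, where $|\phi|,|\phi'|\le B$. Let $|q|\lesssim1$. Then*
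$$ET(q)=\langle q\phi\rangle+O(B/n),\qquad \operatorname{Var}T(q)\lesssim B^2/n .$$
*If also $B\lesssim1$, $|q'|\lesssim\log n$ and $2\langle q^2\phi^2\rangle\to\varsigma^2>0$, then $\sqrt n\,(T(q)-\langle q\phi\rangle)$ converges in law to $\mathcal N(0,\varsigma^2)$.*

*Proof.* In terms of Fourier coefficients, $ET(q)=\sum_k(1-|k|/n')_+q_k\phi_k$, and $\sum|kq_k\phi_k|\le\|q\|_2\|\phi'\|_2\lesssim B$. Further, $n'T(q)$ is a weighted sum of independent $\chi_1^2$ variables. The weights are the eigenvalues of $\Gamma(q)\Gamma(\phi)$, which are $O(B)$. This proves the first two claims.

The Frobenius norm of $\Gamma(q)\Gamma(\phi)-\Gamma(q\phi)$ is at most $\|q\|_\infty(\sum|k||\phi_k|^2)^{1/2}=O(1)$. Also $\sum|k||(q\phi)_k|^2\lesssim\log n$. So the squared weights sum to $n'\langle q^2\phi^2\rangle+O(\sqrt n)$, and Lindeberg's theorem applies. □

In particular, $T(1)/\operatorname{Var}(\nabla^2X_t)\to1$ in probability, uniformly over $\mathcal G$.

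### C.1 Part (i)

Put $s_0=1/(\pi b)<2$, so that $hs_0\sim\tau_n$. By (7), $\sqrt n\beta/h$ has a limit $\lambda\in(0,\infty)$. Direct integration gives
$$\lambda^2\langle x^{-1}1_{s>s_0}\rangle=\frac{\lambda^2}{2\pi}\sqrt{(2\pi b)^2-1}=I. \tag{18}$$
Below, $\eta>0$ is small, and $\chi$ is a smooth, even, compactly supported function of $w$ with values in $[0,1]$. By the Riemann–Lebesgue lemma, $\langle\chi^lD_h^2\rangle\to2\langle\chi^l/x\rangle$ for $l=1,2$.

*Upper bound on the power.* Take $\tau=(1-\eta)\tau_n$. Let $\chi=1$ where $s\ge(1-2\eta)s_0$ and $\chi=0$ where $s\le(1-3\eta)s_0$. For $|j|\le h$ put $k_j=(1-\chi)e^{ij\theta}-1$, so that $\int|k_j|\,dw\lesssim h$.

For $|\sigma|\ge\tau$, the phase $j\theta-\sigma w$ has derivative $js-\sigma$, of modulus at least $\eta|\sigma|/2$ on the support of $1-\chi$. Integrate the two terms of $\hat k_j$ by parts separately. Their boundary terms at infinity cancel. The remaining amplitude is $((1-\chi)/(js-\sigma))'$, which is $O(1/|\sigma|)$ in $L^1$, as are its derivatives. Three more integrations by parts give $|\hat k_j(\sigma)|\lesssim|\sigma|^{-4}$.

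By (15), the real even function $\tilde D=N+\sum_{|j|\le h}k_j^{\rm lo}$ satisfies
$$\sup_{\mathbb R}|\tilde D-(1-\chi)D_h|=o(1),\qquad \sup_{\mathbb S}|\tilde D|\le n^{(1-\eta)/2+o(1)}.$$
Since $\beta=n^{-1/2+o(1)}$, Lemma 4(a) shows that $g=x^{-d}(1+\beta(\tilde D-1)/h)$ is a null spectrum. By (17), uniformly in $\theta$,
$$\Delta:=g/f-1=-\frac\beta h\big(\chi D_h+o(1)\big).$$

Let $1+\epsilon_i$ be the eigenvalues of the null covariance matrix relative to the alternative one. The $\epsilon_i$ are the eigenvalues of multiplication by $\Delta$, compressed to the polynomials of degree below $n$ in $L^2(f\,d\theta/2\pi)$. Let $\mathcal K_n$ be the sum of the squared moduli of an orthonormal basis of that space. Then
$$\max_i|\epsilon_i|\to0,\qquad\sum_i\epsilon_i^2\le\langle\Delta^2\mathcal K_nf\rangle,\qquad\langle\mathcal K_nf\rangle=n .$$

We also have $\mathcal K_n(\theta)=\sup_Q|Q(e^{i\theta})|^2/\langle|Q|^2f\rangle$, with $Q$ ranging over these polynomials. If $|Q_0|^2\le f$ for a polynomial $Q_0$ of degree $l$, the Cauchy–Schwarz inequality for the coefficients of $QQ_0$ gives $\mathcal K_n\le(n+l)/|Q_0|^2$. Now $fx^d\to1$ uniformly. By the Weierstrass and Fejér–Riesz theorems, a fixed such $|Q_0|^2$ can be chosen arbitrarily close to $x^{-d}$ on the support of $\chi$. Hence $\mathcal K_nf\le(1+o(1))n$ on that support, and
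$$\limsup\tfrac12\sum_i\epsilon_i^2\le\lambda^2\langle\chi^2/x\rangle .$$

Along a subsequence with $\frac12\sum\epsilon_i^2\to I_1$, the log likelihood ratio is asymptotically $\mathcal N(\mp I_1/2,I_1)$ under the two laws. By the Neyman–Pearson lemma, the limiting power is at most $\Phi(\sqrt{I_1}-z_\alpha)$. Let $\eta\to0$ and use (18).

*Attainment.* Now take $\tau=(1+\eta)\tau_n$, and let $\chi\not\equiv0$ be supported where $s\ge(1+2\eta)s_0$. Put $k=\chi D_hx^{d-3}$. This is a sum of two fixed smooth amplitudes multiplied by $e^{\pm iN\theta/2}$. On their support $Ns/2-\tau\gtrsim\tau$, so integration by parts gives $|\hat k|\lesssim\tau^{-3}$ on $[-\tau,\tau]$. Hence $k^{\rm lo}$ and its derivative are $o(1)$ on $\mathbb R$.

Let $q=x(k-k^{\rm lo})$. It is bounded, and $|dq/d\theta|\lesssim\log n$. Apply Parseval's identity and (16) with $y(1+\eta)>\pi/2$. Uniformly over $\mathcal G$,
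$$\langle qx^2g\rangle=o(vn^{-1/2}).$$
This applies in particular to $g=x^{-d}$. So (17) gives
$$\sqrt n\,\langle qx^2f\rangle\to2\lambda\langle\chi/x\rangle,\qquad 2\langle q^2x^4f^2\rangle\to\varsigma^2:=4\langle\chi^2/x\rangle .$$

Fix $\alpha'<\alpha$. Reject if both of the following hold:

- $\sqrt n\,T(q)>z_{\alpha'}\varsigma$;
- $|T(\cos j\theta)-\langle x^{2-d}\cos j\theta\rangle|\le n^{-1/4}$ for all integers $0\le j\le\log n$.

Under (6), the second condition holds with probability tending to one, by Lemma 5 and Chebyshev's inequality. The power therefore tends to $\Phi(\lambda\langle\chi/x\rangle\langle\chi^2/x\rangle^{-1/2}-z_{\alpha'})$.

For the size, consider any sequence of null laws under which the second condition has probability bounded away from zero. The case $j=0$ and Lemma 1(b) show that $v$ is bounded. By Lemma 5, every Fourier coefficient of $x^2g$ then converges to that of $x^{2-d}$. The functions $x^2g$ are uniformly Lipschitz, so they converge uniformly. Hence $\sqrt n\,T(q)$ converges in law to $\mathcal N(0,\varsigma^2)$. It follows that the size over $\mathcal G$ is eventually below $\alpha$.

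Let $\alpha'\to\alpha$, $\eta\to0$ and $\chi\to1_{s>s_0}$, and use (18). □

### C.2 Part (ii)

For $0<\omega'\leq\pi/2$, put $\Lambda(\omega')=2b\log\cot(\omega'/2)$. On the strip $|\operatorname{Im}w|\le\pi/2-\omega'$ we have $|\zeta|^{\pm1}\le\cot(\omega'/2)$ and $|z^{\pm1}-1|\lesssim e^{-|\operatorname{Re}w|}$. If $r>\Lambda(\omega')$, then $\rho$ is analytic on this strip for large $n$. With $\rho_\infty=(1-\beta)^{-2}-1$, it satisfies there
$$|\rho-\rho_\infty|\le n^{\Lambda(\omega')-r+o(1)}e^{-|\operatorname{Re}w|},\qquad|\rho_2|\le n^{2(\Lambda(\omega')-r)+o(1)}. \tag{19}$$
Differentiation shows that $r^*=\inf_{\omega'}\{\omega'/\pi+\Lambda(\omega')\}$. This is below the value $1/2$ taken at $\omega'=\pi/2$.

*The case $r>r^*$.* Choose $\omega'<\pi/2$ and $\eta>0$ with $r>\omega'/\pi+\Lambda(\omega')+\eta$. By (19) and a shift of contour, the Fourier transform of $\rho-\rho_\infty$ is $\lesssim n^{-\omega'/\pi-\eta}e^{-(\pi/2-\omega')|\sigma|}$. Take $\tau=\tau_n$ and $\tilde\rho=\rho_\infty+(\rho-\rho_\infty)^{\rm lo}$. Then (15) gives
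$$\sup_{\mathbb S}|\tilde\rho|\lesssim n^{-\eta},\qquad\sup_{\mathbb R}|\rho-\tilde\rho|\lesssim n^{-1/2-\eta}.$$
By Lemma 4, $x^{-d}(1+\tilde\rho)$ defines a null law whose total variation distance from the alternative tends to zero. Hence $\mathrm{Pow}_n\to\alpha$.

*The case $0<r<r^*$.* For $\omega'\in(\omega,\pi/2)$, consider the open interval from $\Lambda(\omega')$ to $\Lambda(\omega')+2b\omega'/\sin\omega'$. These intervals are nonempty and vary continuously. The left endpoint tends to $0$ as $\omega'\to\pi/2$, and the right endpoint tends to $r^*$ as $\omega'\to\omega$. So one of them contains $r$. Fix that $\omega'$ and put
$$2\eta=\Lambda(\omega')+\frac{2b\omega'}{\sin\omega'}-r>0,\qquad r_0=\frac{\pi b}{\sin\omega'}<\frac12,\qquad \tau=\frac N{\sin\omega'},\qquad q=x^d\cos\tau w .$$
By (16) and Lemma 5, $T(q)=O_p(v\,n^{-r_0+\eta/2})$ uniformly over $\mathcal G$. The test that rejects when $|T(q)|>T(1)\,n^{-r_0+\eta}$ therefore has size tending to zero.

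Under the alternative, evenness gives
$$2\pi\langle qx^2f\rangle=\int e^{i\tau w}x^2s\,(1+\rho)\,dw .$$
Insert (17) and $sD_h=(\zeta^N-\zeta^{-N})/i$. The constant $1-\beta/h$ contributes at most $n^{-r_0+o(1)}$, by (16). For the other terms, shift the contour to $\operatorname{Im}w=y$, where $y=\pi/2-\omega'$. At $w=t+iy$,
$$|\zeta|^2=\frac{\cosh t-\cos\omega'}{\cosh t+\cos\omega'},$$
which is below one and strictly increasing in $|t|$.

Since $(\log\zeta)'=i/\cosh w$, the function $-\log\zeta+iw/\sin\omega'$ is stationary at $w=iy$. Its second derivative there is $-\sin y/\cos^2y<0$. Laplace's method gives
$$\frac\beta h\Big|\int e^{i\tau w}x^2\zeta^{-N}dw\Big|\asymp\frac{\beta}{h\sqrt N}\cot^N(\omega'/2)\,e^{-y\tau}=n^{-r_0+2\eta+o(1)} .$$
The term with $\zeta^N$ is smaller by a factor $n^{-\Lambda(\omega')+o(1)}$. By (19), the term with $\rho_2$ is smaller by a factor $n^{\Lambda(\omega')-r+o(1)}$. Hence $|\langle qx^2f\rangle|=n^{-r_0+2\eta+o(1)}$.

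By Lemma 5, $T(q)=\langle qx^2f\rangle+O_p(n^{-1/2})$ and $T(1)=O_p(1)$. The test therefore rejects with probability tending to one. □
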